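# Short Product Expansions Characterize Tractable Shapley Values for Radial-Kernel Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values of product-kernel predictors, and of MMD and HSIC with product kernels, are easy to compute because each value function is a short sum of product games. We ask whether any other mechanism can make a kernel method tractable, and show that for radial kernels none can. Our setting covers every bounded, robust and efficiently computable statistic of the labels and pairwise distances of a dataset. No differentiability or algebraic structure is assumed. Under a non-uniform form of FPT ≠ W[1], the Shapley values of such a statistic can be computed to $b$ bits in polynomial time if and only if its value function is within $2^{-b}$ of a sum of polynomially many product games. Unconditionally, these sums exist exactly when the statistic is polynomial in the data distribution and Fourier-sparse in the bandwidths. They can then be found deterministically from evaluations of the statistic. It follows that Matérn and rational quadratic kernels are tractable, while kernel ridge retraining, the conditional value function of RKHS-SHAP, and even the square root of $\mathrm{MMD}^2$ are not.

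## 1 Introduction

The Shapley value (Shapley, 1953) divides a prediction or a test statistic among the features that produced it. Sampling estimates it at a cost polynomial in the inverse error, which is exponential in the number of correct digits. Doing better requires structure in the value function.

Mohammadi, Chau and Muandet (2025) found such structure in kernel methods. They remove a feature by replacing its kernel factor with $1$. A product-kernel predictor then becomes a sum of product games, and their algorithm PKeX-Shapley attributes each term in quadratic time. The same approach handles the Maximum Mean Discrepancy (MMD) and the Hilbert–Schmidt Independence Criterion (HSIC). QuadraSHAP (Mohammadi et al., 2026) accelerates the computation, again starting from a given sum of products.

This leaves out many kernels, including the isotropic Matérn family. It also leaves out value functions that depend nonlinearly on the Gram matrix, such as retraining and the conditional estimator of RKHS-SHAP (Chau et al., 2022). The first open question of Mohammadi, Chau and Muandet is how far the product assumption can be weakened while attribution stays tractable.

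We answer this question for all radial kernels and all robust procedures built on them. Under a complexity hypothesis stated below, **if any polynomial-time algorithm computes the Shapley values of such a statistic, then so does PKeX-Shapley after a polynomial-time expansion into product games.** We also identify the statistics that have such expansions, by two conditions that mention neither coalitions nor algorithms.

The main difficulty is that an arbitrary continuous statistic has no formula from which to build a reduction. Smoothness is not the dividing line either: some nowhere differentiable statistics are tractable, and some piecewise linear ones are not. We show that a Shapley oracle can apply Fourier filters to the statistic, and we encode a graph in a filter that is negligible unless the graph has a clique. Any statistic with many frequencies can detect the difference.

## 2 Background

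**Notation.** A dataset $P$ consists of $n$ points $x^{(a)}\in\mathbb R^d$ with labels $y^{(a)}$. A label is a binary string. It may record a response, a coefficient, membership in a sample, or the role of query point. Let $\mathcal D=\{1,\dots,d\}$. We identify feature $j$ with the matrix
$$w_j(a,a')=\big(x_j^{(a)}-x_j^{(a')}\big)^2,$$
and put $w(S)=\sum_{j\in S}w_j$. The bit length of a rational dataset is $N$. We write $\chi(t)=e^{2\pi\mathrm it}$ and $\hat h(\xi)=\int h(u)\chi(-\xi\cdot u)\,du$. Distances between frequencies, and on tori, are in the maximum norm.

**Shapley value.** For a game $v:2^{\mathcal D}\to\mathbb C$, the formula of Owen (1972) reads
$$\phi_j=\int_0^1\sum_{S\subseteq\mathcal D\setminus\{j\}}t^{|S|}(1-t)^{d-1-|S|}\big(v(S\cup\{j\})-v(S)\big)\,dt. \tag{1}$$
Changing $v$ uniformly by $\varepsilon$ changes $\phi_j$ by at most $2\varepsilon$. Kernel values are usually irrational, so we take exact computation to mean computation *to $b$ bits*, that is, with error at most $2^{-b}$.

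**Product expansions.** A *product game* has the form $S\mapsto\alpha\prod_{j\in S}z_j$ with $\alpha,z_j\in\mathbb C$. A *$b$-bit product expansion* of $v$ of length $R$ is a sum of $R$ product games that is within $2^{-b}$ of $v$ on every coalition. PKeX-Shapley computes the Shapley values of such a sum in $O(d^2R)$ arithmetic operations. Its recurrences are polynomial identities, so they remain valid over $\mathbb C$.

**Complexity hypothesis.** Our conditional statements use the following.

> **(H)** For every $C$ there is a $k$ such that, for all sufficiently large $m$, Boolean circuits deciding whether an $m$-vertex graph has a $k$-clique need more than $m^C$ gates.

This is the non-uniform, almost-everywhere form of FPT ≠ W[1] (Downey and Fellows, 1995). It asserts no rate at which the exponent grows with $k$. We do not use the Exponential Time Hypothesis, whose refutation was recently announced; see Brunner et al. (2026) and Molter (2026).

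## 3 Tractable Shapley Values for Kernel Statistics

### 3.1 Value Function for Kernel Statistics

A *kernel statistic* is a real function $T(y,\rho)$ of a label list $y$ and a matrix $\rho$ of squared Euclidean distances, defined for all sample sizes and dimensions. We also write $T(P)$. It must satisfy three conditions.

- **(K1) Plug-in.** $|T|\le1$, and $T(P)$ depends only on the empirical distribution of the labelled points.
- **(K2) Robust.** For every $P$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. In any replicate of $P$, moving at most a $\delta$ fraction of the points changes $T$ by at most $\varepsilon$. Moved points keep their labels and may enter additional dimensions.
- **(K3) Computable.** There are a polynomial $\pi$ and a polynomial-time algorithm that returns $T(y,\rho)$ to $b$ bits. Its input is $y$, the number $b$ in unary, and the entries $1/(1+\rho(a,a'))$ to $\pi(|y|+b)$ bits. Here $|y|\ge n$ is the length of the label list.

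Condition (K2) is a weak form of qualitative robustness (Hampel, 1971). Condition (K3) is the usual notion of a polynomial-time real function (Ko, 1991), in coordinates that include infinite distances.

The value function of $T$ on a dataset is
$$v(S)=T\big(y,w(S)\big).$$
For the Gaussian kernel, $\mathbf K_S=\exp(-w(S))$ entrywise, so this is the neutral-factor removal of Mohammadi, Chau and Muandet (2025).

Their local value function, and the plug-in versions of $\mathrm{MMD}^2$ and HSIC, have the form
$$T(y,\rho)=\frac1{n^2}\sum_{a,a'}\ell\big(y^{(a)},y^{(a')}\big)\,\kappa\big(\rho(a,a')\big). \tag{2}$$
Here $\ell$ may depend on the label distribution, and we scale so that $n^{-2}\sum_{a,a'}|\ell|\le1$. A general kernel statistic can be far more complicated. For example, it may train a model and report its prediction or its loss.

### 3.2 Order and Spectrum

The first structural condition concerns dependence on the data distribution. We say that $T$ has *order at most $r$* if, whenever $P$ and $Q$ lie in the same space and have the same label distribution, the map
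$$t\mapsto T\big((1-t)P+tQ\big),\qquad t\in\mathbb Q\cap[0,1],$$
is a polynomial of degree at most $r$. If there is no such $r$, the order is infinite. Statistics of the form (2) have order at most two.

The second condition concerns dependence on the bandwidths. A rational dataset with $q$ features, together with rational weights $\lambda_i\ge0$, defines a *profile*
$$f(u)=T\Big(y,\sum_{i=1}^q u_i\lambda_iw_i\Big),\qquad u\in[0,\infty)^q.$$
Its *size* is the bit length of the dataset and the weights. Let $W$ be the fixed smooth window on $[\frac12,1]^q$ defined in Appendix A, and put
$$\Xi(f,m)=\big\{\xi\in\mathbb R^q:|\widehat{Wf}(\xi)|\ge2^{-m}\big\}.$$
Let $R_q(m)$ be the largest number of half-open unit lattice cubes met by $\Xi(f,m)$, over all $q$-feature profiles of size at most $m$. We say that $T$ has *sparse spectrum* if, for every fixed $q$, the function $R_q$ is bounded by a polynomial.

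### 3.3 The Characterization

**Theorem 1.** *Let $T$ be a kernel statistic. Consider the following statements, where (a)–(c) range over all rational datasets and all $b$.*

- *(a) The Shapley values of $v$ can be computed to $b$ bits in time polynomial in $N+b$.*
- *(b) The game $v$ has a $b$-bit product expansion of length polynomial in $N+b$.*
- *(c) Such an expansion can be computed deterministically in time polynomial in $N+b$.*
- *(d) $T$ has finite order and sparse spectrum.*

*Statements (b), (c) and (d) are equivalent, and they imply (a). Under (H), all four are equivalent, even if the algorithm in (a) may be randomized or non-uniform.*

We call $T$ *tractable* if (a) holds. Some hypothesis is necessary: if $\mathrm{FP}=\#\mathrm P$, then every kernel statistic is tractable, whereas some fail (d). The theorem follows from four propositions. All proofs are in Appendix B.

**From Shapley values to filters.** Fix the labels and write $F(\rho)=T(y,\rho)$. Adding a feature acts as a shift, $(E_wF)(\rho)=F(\rho+w)$. These shifts commute. Newton's identities then let a Shapley oracle evaluate powers of signed combinations of them.

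**Proposition 2.** *Let $\rho_0$ be a sum of $\beta$ features. Given an oracle for the Shapley values of $T$, the following can be computed to $b$ bits in time $2^\beta$ times a polynomial in the input length and $b$:*

- *(i) $\sum_{|S|=l}F(\rho_0+w(S))$, for any features $w_1,\dots,w_d$ and any $l$;*
- *(ii) $(\sigma^l\tau^{l'}F)(\rho_0)$, where $\sigma$ and $\tau$ are linear combinations of feature shifts over $\mathbb Z[\mathrm i]$, with coefficients and exponents given in unary.*

**Finite order is necessary.** Use features that send chosen points far away. If $T$ has high order, combinations of its values reproduce products of the numbers of surviving points in many groups. Such products have large rank and can count cliques.

**Proposition 3.** *If $T$ has infinite order, then (b) fails. Under (H), statement (a) fails too.*

**Sparse spectrum is necessary.** A random rescaling of a clique filter passes a random set of frequencies. If a profile has enough frequencies, one of them passes. The filtered profile is then non-negligible somewhere, and a second filter detects this without knowing where.

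**Proposition 4.** *(i) Statement (b) implies that $T$ has sparse spectrum.*

*(ii) Suppose (a) holds, and fix $q$. There is a constant $C$ such that, for all large $m$ and all $2\le k\le m$, the inequality $R_q(m)\ge m^{Ck}$ implies that $k$-Clique on $m$ vertices has circuits of size at most $m^C$.*

**The two conditions suffice.** Finite order reduces the problem to datasets with boundedly many distinct points. We cover their coalitions by polynomially many profiles and recover the frequencies of each profile. Every frequency gives a product game.

**Proposition 5.** *Statement (d) implies (c). Apart from bounds on the order, the spectrum and the polynomial $\pi$, the algorithm uses $T$ only through evaluations.*

Propositions 3 and 4(i) give (b)⇒(d), and Proposition 5 gives (d)⇒(c). Statement (c) implies (b) trivially, and it implies (a) through PKeX-Shapley. Finally, assume (a) and (H). The order is finite by Proposition 3. For each $q$, take $C$ from Proposition 4(ii) and then $k$ from (H). Then $R_q(m)<m^{Ck}$ for all large $m$, so (d) holds. This proves Theorem 1.

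**From Shapley values to interactions.** The Shapley interaction index of a set $A$ in the game $\prod_{j\in S}z_j$ is
$$\prod_{j\in A}(z_j-1)\int_0^1\prod_{j\notin A}(1-t+tz_j)\,dt.$$
Evaluating the integrand at $t=\frac12$ instead gives the Banzhaf interaction, and $t=0$ gives the functional component. Each quantity changes by at most $2^d\varepsilon$ when the game changes by $\varepsilon$. One expansion therefore gives all of them, for any requested $A$.

## 4 Explaining Kernel Predictors and Discrepancies

### 4.1 Changing the kernel

**Proposition 6.** *Let $\kappa(\|x-x'\|^2)$ be continuous and positive definite in every dimension, with $\kappa(0)=1$. Every kernel statistic of the form (2) with this $\kappa$ is tractable.*

Thus local explanations, $\mathrm{MMD}^2$ and HSIC are tractable for the isotropic Matérn, Euclidean exponential and rational quadratic kernels with fixed rational parameters.

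Two similarity functions show that smoothness does not decide tractability in (2). The Weierstrass-type function
$$\kappa(t)=e^{-t}\sum_{l\ge1}2^{-l}\cos(3^lt)$$
is nowhere differentiable. Yet truncating the series expands $\kappa(\sum_{j\in S}t_j)$ to $b$ bits with $2b$ product games.

In contrast, the Epanechnikov function $\kappa(t)=(1-t)_+$ gives the local profile $f(u)=(1-4u/3)_+$. Two integrations by parts show that $|\widehat{Wf}(\xi)|\sim c\,\xi^{-2}$ with $c>0$, so $R_1(m)=\Omega(2^{m/2})$. By Proposition 4(ii) with $k=\lfloor\sqrt m\rfloor$, tractability would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

### 4.2 Changing the statistic

Now keep the Gaussian kernel and fix a rational $\lambda>0$. Retraining kernel ridge regression on the features in $S$ gives
$$v(S)=y^\top(\mathbf K_S+n\lambda I)^{-1}\mathbf k_S(x). \tag{3}$$
Here $n$ counts the training points, the responses lie in $[-1,1]$, and $\mathbf k_S(x)$ lists the kernel values at the query point. With $y=\mathbf K\boldsymbol\alpha$, this is also the conditional value function of RKHS-SHAP, in the form stated by Mohammadi, Chau and Muandet (2025).

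**Proposition 7.** *After scaling by a constant, each of the following is a kernel statistic of infinite order: the ridge prediction (3), the logistic function of a kernel prediction, and the square root of $\mathrm{MMD}^2$. None has short product expansions, and under (H) none is tractable. For (3), computing Shapley values is $\#\mathrm P$-hard.*

## 5 Conclusion, Limitations, and Discussion

Under (H), a kernel statistic has tractable Shapley values precisely when it has short product expansions. The kernel itself need not factor, but the value function must be close to a short sum of terms that do. Finite order and sparse spectrum determine when this happens.

The theorem concerns worst-case computation to arbitrary precision. Inverse-polynomial error remains achievable by sampling, and we have not optimized the polynomial running times. Dot-product kernels and unbounded statistics, such as Wasserstein distances, fall outside (K1)–(K3). Extending the characterization to them is open. So is replacing (H) by its uniform version.

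# Appendix

- **Preliminaries:** §A introduces limiting features and the window.
- **Proofs:** §B proves Propositions 2–7.
- **FAQ:** §C compares the result with earlier work and discusses its assumptions.

## A Preliminaries

**Limiting features.** By (K3), changing the entries $1/(1+\rho)$ by at most $2^{-\pi(|y|+b)-1}$ changes $T$ by at most $2^{1-b}$, because the two matrices have a common admissible approximation. We refer to this as *continuity*. In particular, $T$ extends to limits with infinite distances, and (K1)–(K3) persist.

We use two kinds of generalized features. A *weighted* feature is $\lambda w$ with rational $\lambda\ge0$. The feature that *isolates* a set $A$ of points has entry $\infty$ at pairs of distinct points meeting $A$, and $0$ elsewhere. It is the limit, as $t\to\infty$, of the feature with value $ta$ at each $a\in A$ and $0$ at the other points.

By continuity, a game with generalized features is uniformly within $2^{-b}$ of the game of a rational dataset computable in polynomial time. Statements (a) and (b) therefore extend to these games.

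**The window.** Let $\omega$ be the probability density proportional to $\exp\big(-1/(t(\frac18-t))\big)$ on $(0,\frac18)$. Put
$$V=\sqrt8\,\mathbf 1_{[1/4,\,3/8]}*\omega,\qquad W=V*V.$$
In $q$ variables, $V$ and $W$ denote the tensor powers. They are nonnegative, have integral at most one, and are supported in $[\frac14,\frac12]^q$ and $[\frac12,1]^q$ respectively. Moreover,
$$\sum_{g\in\frac18\mathbb Z^q}W(u-g)=1,\qquad W(\tfrac34\mathbf 1)>0. \tag{4}$$

The standard bound $|\omega^{(l)}|\le C^{l+1}l!^2$ passes to $V$ and $W$. Integrating by parts about $c\sqrt{|\xi|}$ times gives
$$|\hat V(\xi)|,\ |\hat W(\xi)|\le Ce^{-c\sqrt{|\xi|}}, \tag{5}$$
and likewise for $\hat\omega$. Hence the trapezoid rule computes the Fourier coefficients of $\omega$ to $b$ bits with polynomially many nodes. A truncated Fourier series then evaluates $W$ in polynomial time.

## B Proofs

### Proof of Proposition 2

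**(i)** We pad the game and interpolate, as in Livshits et al. (2021). First let $\rho_0=0$. Write $\Sigma_l$ for the required sums and put $p(t)=\sum_l\Sigma_lt^l(1-t)^{d-l}$.

Add $h+1$ features, each of which isolates every point. Whenever one of them is present, the game takes a constant value $F_\infty$, which is computable by (K3). By (1), each added feature has Shapley value
$$\int_0^1(1-t)^h\big(F_\infty-p(t)\big)\,dt.$$
The values for $h=0,\dots,d$ determine $p$. They give a nonsingular rational linear system of polynomial bit length for the $\Sigma_l$. Solving it loses only polynomially many bits.

Now let $\rho_0=w(\mathcal B)$ with $|\mathcal B|=\beta$. For each $\mathcal B'\subseteq\mathcal B$, compute the sum over coalitions of size $l+\beta$ in $\mathcal D\cup\mathcal B'$. Add these sums with signs $(-1)^{|\mathcal B\setminus\mathcal B'|}$. Exactly the coalitions containing $\mathcal B$ survive.

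**(ii)** Write $\sigma=\sum_{g=0}^3\mathrm i^g\sigma_g$ and $\tau=\sum_{g=0}^3\mathrm i^g\sigma_{4+g}$, where each $\sigma_g$ is the sum of the shifts of a multiset of features. Form a dataset with $\mu_g$ copies of the $g$-th multiset, and let $h=l+l'$. Part (i) computes $(e_hF)(\rho_0)$, where $e_h$ is the elementary symmetric polynomial of degree $h$ in all the shifts.

Every power sum of these shifts is linear in $\mu=(\mu_0,\dots,\mu_7)$. By Newton's identities, $e_h$ equals $(\sum_g\mu_g\sigma_g)^h/h!$ plus a combination of products of fewer than $h$ power sums. So $(e_hF)(\rho_0)$ is a polynomial in $\mu$ of degree at most $h$, with degree-$h$ part
$$\frac1{h!}\Big(\big(\textstyle\sum_g\mu_g\sigma_g\big)^hF\Big)(\rho_0).$$
Interpolation on $\{0,\dots,h\}^8$ recovers every $(\prod_g\sigma_g^{h_g}F)(\rho_0)$ with $\sum_gh_g=h$. The required value is a linear combination of these. All coefficients have polynomial bit length. ∎

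### Proof of Proposition 3

A *cover system* has $r$ groups of at most $m$ items each, and $d$ features, each of which *hits* some items. Let $X_i(S)$ count the items of group $i$ that no feature in $S$ hits, and put $\nu(S)=\prod_{i=1}^rX_i(S)$.

**Lemma 8.** *Suppose $T$ has infinite order, and fix integers $r,\gamma\ge1$. For large $m$, the game $\nu$ is uniformly within $m^{-\gamma}$ of a linear combination of $O(m^4)$ games $S\mapsto T(y,\rho_0+w(S))$. The coefficients are $O(m^{2r})$ and do not depend on the cover system. Each game has $O(m^2)$ points, its $w_j$ are isolating features read off from the cover system, and $\rho_0$ is a sum of $O(1)$ features. Implied constants depend on $T,r,\gamma$.*

**Proof.** We extract a monomial by smoothing and differentiating, an idea used by Leshno et al. (1993).

*A nonzero difference.* There are datasets $P,Q$ and equally spaced rationals $t_0<\dots<t_r$ at which $t\mapsto T((1-t)P+tQ)$ has a nonzero $r$-th difference. Otherwise each such map would agree with a polynomial of degree less than $r$ on every rational grid, and hence with a single such polynomial. By continuity we may take $P$ and $Q$ rational. By (K1) we may give them the same label list. By (K2) we may assume $0<t_0$ and $t_r<1$.

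Let $M=\Theta(m^2)$ be a multiple of the denominators of the $t_i$. For $u\in\mathbb Z_{\ge0}^2$ with $u_1+u_2\le M$, consider a dataset of $M$ blocks. It has $u_1$ copies of $P$ and $u_2$ copies of $Q$. Each remaining block has the same label list and consists of isolated points. Let $h(u)$ be the value of $T$ on this dataset, and set $h=0$ outside the triangle.

*Smoothing.* Choose a smooth probability density $\varphi$ supported in $[-2\delta,-\delta]^2$, where $2\delta<\min(t_0,1-t_r)$. Define
$$\bar h(z)=M^{-2}\sum_{u\in\mathbb Z^2}h(u)\,\varphi(u/M-z).$$
Each derivative of $\bar h$ is bounded uniformly in $z$ and $M$.

Let $z_i=(1-t_i,t_i)$. The weights in $\bar h(z_i)$ sum to $1+o(1)$. Every contributing dataset arises from a replicate of $(1-t_i)P+t_iQ$ by isolating at most a $4\delta$ fraction of its points. By (K2), we can fix $\delta$ so small that the $r$-th difference of the values $\bar h(z_i)$ stays bounded away from zero for large $M$. The mean value theorem then gives a point $z^*$ between $z_0$ and $z_r$ such that
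$$A=(\partial_2-\partial_1)^r\bar h(z^*)$$
satisfies $|A|\ge c>0$, with $c$ independent of $M$.

*Extracting a power.* Put $p=2r+\gamma+1$. Choose constants $\beta_s$, for $s\in\{0,\dots,p-1\}^2$, such that $\sum_s\beta_s\Pi(s)=(\partial_2-\partial_1)^r\Pi(0)$ for every polynomial $\Pi$ of degree less than $p$. For integers $0\le X\le rm$, Taylor's theorem gives
$$\sum_s\beta_s\,\bar h(z^*+sX/M)=A\,(X/M)^r+O(m^{-p}).$$
Shifting the summation index in $\bar h$, we obtain
$$X^r=\frac{M^{r-2}}A\sum_{s,u}\beta_s\,\varphi(u/M-z^*)\,h(u+sX)+O(m^{-\gamma-1}). \tag{6}$$
The contributing $u$ are nonnegative and satisfy $u_1+u_2\le(1-2\delta)M$. Hence $u+sX$ lies in the triangle for large $m$.

*Realizing the games.* For $I\subseteq\{1,\dots,r\}$, put $X_I=\sum_{i\in I}X_i$. We realize $S\mapsto h(u+sX_I(S))$ as follows. Start with $u_1$ copies of $P$ and $u_2$ copies of $Q$. Attach $s_1$ further copies of $P$ and $s_2$ further copies of $Q$ to each item of the groups in $I$. Fill up to $M$ blocks with permanently isolated blocks. Feature $j$ isolates all points attached to the items it hits. The matrix $\rho_0$ comes from the coordinates of $P$ and $Q$ and one isolating feature.

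The lemma now follows from (6) and the identity $r!\prod_iX_i=\sum_I(-1)^{r-|I|}X_I^r$. ∎

**Statement (b) fails.** Take $r$ groups of $m$ items. Give each item a left feature and a right feature that hit only that item. For a tuple $a$ with one item per group, let $S_a$ consist of all left features except those of the items in $a$. Define $S'_a$ in the same way on the right. The matrix $\big(\nu(S_a\cup S'_{a'})\big)_{a,a'}$ is the identity of order $m^r$.

Suppose (b) holds. Apply Lemma 8 with $\gamma=r+1$, and expand each of its games to $O(\log m)$ bits. Fixing the features of $\rho_0$ as present preserves product form. So $\nu$ is within $2m^{-r-1}$ of a sum of $O(m^C)$ product games, where $C$ does not depend on $r$.

Each product game contributes a matrix of rank at most one. Their sum is strictly diagonally dominant, so it has rank $m^r$. This is impossible for $r>C$ and large $m$.

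**Statement (a) contradicts (H).** Fix $k\ge3$ and take a graph on $m$ vertices. Use one group for each pair $i<i'$ in $\{1,\dots,k\}$. Its items are the ordered pairs of adjacent vertices, read as proposals for the $i$-th and $i'$-th vertices of a clique.

Introduce a feature for each two groups sharing an index $i$, each bit position of a vertex name, and each $\epsilon\in\{0,1\}$. In the first group, it hits the items whose proposal for vertex $i$ has that bit equal to $\epsilon$. In the second group, it hits those whose proposal has that bit different from $\epsilon$. A tuple of items is hit by the features for both values of $\epsilon$ exactly when the two bits agree. By inclusion–exclusion,
$$\sum_S(-1)^{|S|}\nu(S)=k!\cdot\#\{k\text{-cliques}\}.$$

There are $d=O_k(\log m)$ features and at most $m^2$ items per group. Apply Lemma 8 with $\gamma$ so large that $2^dm^{-2\gamma}\to0$. Hard-wire its coefficients to sufficient precision, and evaluate the alternating sums by Proposition 2(i). This gives clique circuits of size $O_k(m^C)$ with $C$ independent of $k$, which contradicts (H). ∎

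### Proof of Proposition 4(i)

Let $f$ be a $q$-feature profile of size at most $m$, and let $\Xi=\Xi(f,m)$. Translation by $1/(2\xi_i)$ in coordinate $i$ negates $\widehat{Wf}(\xi)$. Continuity therefore gives $\Xi\subseteq[-2^{L_0},2^{L_0}]^q$ with $L_0=\mathrm{poly}(m)$. Put
$$R_0=(2^{L_0+1}+1)^q,\qquad\eta=2^{-m}/(4R_0).$$

Let $\Xi'$ be a maximal $\Delta$-separated subset of $\Xi$, with $\Delta\ge1$ chosen below. Then $|\Xi'|\le R_0$, and $\Xi$ meets at most $(2\Delta+2)^q|\Xi'|$ unit cubes. Put $V_\xi(u)=V(u)\chi(-\xi\cdot u)$ and define, for $\xi,\xi'\in\Xi'$,
$$M_{\xi\xi'}=\iint f(u+u')V_\xi(u)V_{\xi'}(u')\,du\,du'=\int f\cdot(V_\xi*V_{\xi'}).$$
The diagonal entries equal $\widehat{Wf}(\xi)$. By (5), every other entry has modulus at most
$$\int|\hat V(\zeta+\xi)\hat V(\zeta+\xi')|\,d\zeta\le Ce^{-c\sqrt\Delta}.$$
Choose $\Delta=\mathrm{poly}(m)$ so that this is at most $\eta$.

Choose $L=\mathrm{poly}(m)$ such that rounding $u$ and $u'$ down to multiples of $2^{-L}$ changes $f(u+u')$ by at most $\eta$. Form a dataset with two copies of each feature $2^{-l}\lambda_iw_i$, for $i\le q$ and $1\le l\le L$. The binary digits of $u$ select among the first copies, and those of $u'$ among the second.

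By (b), this game is within $\eta$ of a sum of $R=\mathrm{poly}(m)$ product games. Hence, on $[0,1)^q\times[0,1)^q$, the function $f(u+u')$ is within $2\eta$ of a sum $\sum_{l\le R}A_l(u)B_l(u')$ of products of step functions.

So $M$ is entrywise within $2\eta$ of a matrix of rank at most $R$. That matrix has diagonal entries of modulus at least $(4R_0-2)\eta$, and its other entries have modulus at most $3\eta$. It is strictly diagonally dominant, so $|\Xi'|\le R$. ∎

### Proof of Proposition 4(ii)

Fix a profile $f$ of size at most $m$ such that $\Xi=\Xi(f,m)$ meets at least $m^{Ck}$ unit cubes. Some coordinate projection of $\Xi$, say the first, meets at least $m^{Ck/q}$ unit intervals. We give a randomized clique algorithm that receives $f$ and this coordinate as advice. No polynomial bound below depends on $k$ or $C$.

**Parameters.** Choose $L=\mathrm{poly}(m)$ such that changing each coordinate of $u$ by at most $2^{-L}$ changes $f(u)$ by at most $2^{-m^2-m-2}$. Put
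$$J=qL+1,\qquad A=(J+1)(10J^2+1)^J,\qquad\vartheta=2^{-m-2}A^{-J},$$
$$\eta=\vartheta\,2^{-m^2-2}(10J^3)^{-J},\qquad\delta=m^{-5}.$$
Then $\log(1/\eta)=\mathrm{poly}(m)$. By (5), there is an integer $\Delta=\mathrm{poly}(m)$ with
$$2^q\int_{|\zeta_1|>\Delta}|\hat W(\zeta)|\,d\zeta\le2^{-m-2}.$$

**Step 1: a filter that encodes the graph.** Name the vertices $0,\dots,m-1$, and let
$$\Phi(t)=\Big|\frac1m\sum_{l=0}^{m-1}\chi(lt)\Big|^2.$$
By Parseval's identity, the numbers $\Phi(t-c/m)$ form a probability distribution on the vertices $c$. At $t=c/m$ it is the point mass at $c$.

For $\theta\in(\mathbb R/\mathbb Z)^k$, draw $k$ vertices independently from the distributions at $\theta_1,\dots,\theta_k$. Let $\Psi_0(\theta)$ be the expected number of non-adjacent pairs among them, where equal vertices count as non-adjacent. If there is no $k$-clique, then $\Psi_0\ge1$ everywhere. If there is one, then $\Psi_0(\theta^*)=0$ for some $\theta^*$.

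The function $\Psi_0$ is a real trigonometric polynomial with at most $2m^4$ terms and values in $[0,m^2/2]$. Each term involves at most two variables, with degree less than $m$ in each. Bernstein's inequality bounds its partial derivatives by $\pi m^3$.

Round its coefficients to $(32m^4)^{-1}\mathbb Z[\mathrm i]$, preserving conjugate symmetry. The result $\Psi(\theta)=\sum_l\Psi_l\chi(l\cdot\theta)$ is within $\frac1{16}$ of $\Psi_0$. For large $m$ it has these properties:

- $-1\le\Psi\le m^2$ everywhere;
- without a clique, $\Psi\ge\frac34$ everywhere;
- with a clique, $\Psi\le\frac14$ within distance $2\delta$ of $\theta^*$.

Let $D=\lceil8(m^2+1)^2\ln(1/\eta)\rceil$ and define the polynomial
$$g(t)=\Pr\Big[\mathrm{Bin}\Big(D,\frac{t+1}{m^2+1}\Big)\le\frac{3D}{2(m^2+1)}\Big]=\sum_{j=0}^Dg_jt^j.$$
Its coefficients are rationals of polynomial bit length. Put $G=g\circ\Psi=\sum_lG_l\chi(l\cdot\theta)$. Then $0\le G\le1$. By Hoeffding's inequality, $G\le\eta$ everywhere if there is no clique. Otherwise $G\ge1-\eta$ within distance $2\delta$ of $\theta^*$.

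For large $m$, the polynomial $G$ has at most $(2mD)^k\le2^{m^2}$ terms. Therefore
$$\sum_l|G_l|\le2^{m^2}\sup|G|. \tag{7}$$

Put $\alpha=\min\{\delta/\Delta,\,1/(4mD)\}$ and draw $a$ uniformly from $[0,\alpha]^k$. Every frequency $l$ of $\Psi$ has $|l\cdot a|\le2m\alpha$, so every frequency of $G$ has $|l\cdot a|\le\frac12$. We can thus define the filtered profile
$$h(u)=\sum_lG_l\,f\big(u+(l\cdot a)\mathbf e_1\big),\qquad u\in[\tfrac12,\infty)^q.$$
If there is no clique, (7) gives $|h|\le2^{m^2}\eta$ everywhere.

**Step 2: with a clique, some frequency passes.** We claim that, with probability $1-o(1)$, some $\xi\in\Xi$ has $\xi_1a$ within $\delta$ of $\theta^*$ modulo one.

Put $\Lambda=m^2\delta^{-3}$ and $\Gamma=m^2/(\alpha\delta^2)$. Greedily select a set $\Omega$ of first coordinates of points of $\Xi$, all of modulus at least $\Gamma$, such that
$$|lx+l'x'|\ge\Gamma$$
for all distinct $x,x'\in\Omega$ and all nonzero integer pairs with $|l|,|l'|\le\Lambda$. Each selection excludes $O(\Lambda^2\Gamma)=\mathrm{poly}(m)$ unit intervals. If $C$ is large enough, we obtain $|\Omega|\ge m\delta^{-k}$.

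Let $\psi$ be the periodic tent function with half-width $\delta$ and mean one. Its Fourier coefficients are nonnegative and sum to $1/\delta$. Those with $|l|>\Lambda$ sum to at most $1/(\delta^2\Lambda)$. For $t$ uniform on $[0,\alpha]$ we have $|\mathbb E\chi(xt)|\le1/(\alpha|x|)$. Expanding in Fourier series gives, for distinct $x,x'\in\Omega$,
$$\big|\mathbb E\,\psi(xt-\theta_i^*)\psi(x't-\theta_i^*)-1\big|\le\frac2{\delta^3\Lambda}+\frac1{\delta^2\alpha\Gamma}=\frac3{m^2}.$$
The same bound holds for a single factor.

Let $Z=\sum_{x\in\Omega}\prod_{i\le k}\psi(xa_i-\theta_i^*)$. By independence and $\psi\le1/\delta$,
$$\mathbb EZ\ge(1-3m^{-2})^k|\Omega|,\qquad\mathbb EZ^2\le(1+3m^{-2})^k\big(|\Omega|^2+\delta^{-k}|\Omega|\big).$$
Since $k\le m$, we get $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2=1-o(1)$. This proves the claim.

**Step 3: the filtered profile is large somewhere.** Take such a $\xi$. Since $\alpha\Delta\le\delta$, we have $G(\zeta_1a)\ge1-\eta$ whenever $|\zeta_1-\xi_1|\le\Delta$. Replacing $f$ by $f_0=f\,\mathbf 1_{[0,2]^q}$ changes neither $Wf$ nor $Wh$. Hence
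$$\widehat{Wh}(\xi)-\widehat{Wf}(\xi)=\int\hat f_0(\zeta)\big(G(\zeta_1a)-1\big)\hat W(\xi-\zeta)\,d\zeta.$$
Since $|\hat f_0|\le2^q$, the right side has modulus at most $2^q\eta\|\hat W\|_1+2^{-m-2}\le2^{-m-1}$. So $|h|\ge2^{-m-1}$ somewhere in $[\frac12,1]^q$. By (7) and the choice of $L$,
$$|h(\tfrac12\mathbf 1+u^*)|\ge2^{-m-2}\quad\text{for some }u^*\in2^{-L}\mathbb Z^q\cap[0,\tfrac12]^q.$$

**Step 4: detection without knowing $u^*$.** For $t\ge0$, the shift $E_{t\lambda_iw_i}$ acts on the profile as translation by $t\mathbf e_i$. Define
$$\tau=s_0+\sum_{i=1}^q\sum_{l=1}^Ls_{il}\,E_{2^{-l}\lambda_iw_i},\qquad Y=(\tau^{J-1}h)(\tfrac12\mathbf 1).$$
Draw the $J$ variables $s_0,s_{il}$ independently and uniformly from $\{1,\dots,10J^2\}$. If there is no clique, then
$$|Y|\le(10J^3)^J2^{m^2}\eta=\vartheta/4.$$

In the situation of Step 3, regard $Y$ as a polynomial in these variables. Consider the monomial that lists the binary digits of $u^*$, padded with powers of $s_0$. Its coefficient is a positive integer multiple of $h(\frac12\mathbf 1+u^*)$.

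Suppose a univariate polynomial of degree at most $J$ has a coefficient of modulus at least $c$. By Lagrange interpolation, its modulus is below $c/A$ at no more than $J$ of the sample values. Substitute the variables of $Y$ one at a time. Except with probability $1/(10J)$, each substitution reduces the largest coefficient by a factor of at most $A$. Hence $|Y|\ge\vartheta$ with probability at least $9/10$.

**Step 5: computing $Y$.** By continuity and (7), rounding $a$ down to polynomially many bits changes $Y$ by at most $\vartheta/10$. Put
$$\sigma=\sum_l\Psi_l\,E_{(l\cdot a+2m\alpha)\lambda_1w_1}.$$
All weights here are nonnegative, and $32m^4\sigma$ has Gaussian-integer coefficients of polynomial magnitude. Moreover,
$$Y=\sum_{j=0}^Dg_j\,(\sigma^j\tau^{J-1}f)\big(\tfrac12\mathbf 1-2m\alpha j\,\mathbf e_1\big).$$
Each evaluation point corresponds to a sum of $q$ weighted features. Proposition 2(ii) therefore computes $Y$ within $\vartheta/10$ in polynomial time.

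Accept if the estimate has modulus greater than $\vartheta/2$. For large $m$, the error probability is below $1/3$. Amplifying and fixing the random bits (Adleman, 1978) gives circuits of size $\mathrm{poly}(m)$. Enlarging $C$ completes the proof. ∎

### Proof of Proposition 5

We first show how to recover a sparse spectrum. The method combines aliasing modulo primes (Iwen, 2010) with the phase-shift test of Lawlor et al. (2013). We include the proof because we need uniform error for functions that are only continuous.

**Lemma 9.** *Fix $q$. Consider a family of $1$-periodic functions $h:\mathbb R^q\to[-1,1]$ with descriptions of length $N$. Suppose that they can be evaluated to $b$ bits in polynomial time, and that a fixed polynomial in $N+b$ bounds both*

- *the number of bits of the argument needed to determine $h$ to $b$ bits, and*
- *the number of Fourier coefficients of modulus at least $2^{-b}$.*

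*Then a trigonometric polynomial uniformly within $2^{-b}$ of $h$ can be computed in deterministic polynomial time.*

**Proof.** For some $L=\mathrm{poly}(N+b)$, the Fejér mean over the box $|\xi|<2^L$ is within $2^{-b-1}$ of $h$. Its coefficients are those of $h$ multiplied by explicit weights in $[0,1]$. Put $\eta=2^{-b-1-q(L+1)}$. Changing every coefficient by at most $\eta$ changes this mean by at most $2^{-b-1}$.

Dropping the coefficients below $\eta$ shows that approximants with polynomially many terms exist at every precision. To compute one, it suffices to list all $\xi$ in the box with $|\hat h(\xi)|\ge\eta$, possibly among others, and to estimate the listed coefficients within $\eta$.

Put $\eta'=2^{-L-10}\eta$. There is an approximant $h'$ of accuracy $\eta'$ with at most $R'$ terms and frequencies below $2^{L'}$, where $R'$ and $L'\ge L$ are known polynomial bounds. For a prime $p$, compute within $\eta'$ the numbers
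$$B_{p,z}(\xi)=p^{-q}\sum_{g\in\{0,\dots,p-1\}^q}h(z+g/p)\,\chi(-\xi\cdot g/p).$$
They depend only on $\xi$ modulo $p$.

Fix $\xi$ in the box. For all but at most $R'(L'+1)$ primes, no other frequency of $h'$ is congruent to $\xi$. For these good primes, the computed value is within $3\eta'$ of $\hat h(\xi)\chi(\xi\cdot z)$. If $|\hat h(\xi)|\ge\eta$, the ratio of the values at $z=2^{-L-2}\mathbf e_i$ and $z=0$ is within $2^{-L-7}$ of $\chi(2^{-L-2}\xi_i)$. This determines $\xi_i$.

Apply this test to every residue class of each of the first $3R'(L'+1)$ primes. Discard results that are undefined or outside the box. This produces the required list. For each listed $\xi$, a majority of the primes are good. The medians of the real and imaginary parts of $B_{p,0}(\xi)$ therefore estimate $\hat h(\xi)$ within $\eta$. ∎

Now let $T$ have order at most $r$ and sparse spectrum. Each step below creates polynomially many terms, so polynomial working precision suffices.

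**Step 1: boundedly many distinct points.** For rational $t\in[0,1]^n$, let $P_t$ arise from $P$ by moving a fraction $1-t_a$ of the mass of point $a$ to $x^{(1)}$, keeping its label. All the $P_t$ have the same label distribution.

The map $t\mapsto T(P_t)$ has degree at most $r$ in each variable separately, so it is a polynomial. Restricting it to segments from the origin shows that its total degree is at most $r$. Write $P^U$ for $P_t$ at the indicator vector of $U$. Möbius inversion gives
$$T(P)=\sum_{|U|\le r}\ \sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,T(P^{U'}).$$

The construction of $P^{U'}$ commutes with deleting features. So $v$ is a signed sum of $O(n^r)$ games of datasets with at most $r+1$ distinct points. From now on we treat one such dataset. Its matrices $w_j$ span a space of dimension at most $\binom{r+1}2$.

**Step 2: partitioning the coalitions.** Assign to each coalition $S$ a sequence of pivots. The next pivot is the element of $S$ whose matrix is farthest, in Frobenius norm, from the span of the earlier pivots. Break ties by index, and stop when all distances vanish. There are polynomially many possible sequences.

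Fix a sequence $\mathcal J=(j_1,\dots,j_q)$ that occurs. Equivalently, it is the pivot sequence of its own underlying set, which we also denote by $\mathcal J$. Let $\mathcal A$ consist of those $j$ for which $\mathcal J\cup\{j\}$ has the same pivot sequence. The coalitions with this sequence are exactly those with $\mathcal J\subseteq S\subseteq\mathcal A$. Their indicator is
$$\prod_{j\notin\mathcal A}\mathbf 1[j\notin S]\ \prod_{j\in\mathcal J}\big(1-\mathbf 1[j\notin S]\big),$$
which is a signed sum of $2^q$ product games.

Products of product games are product games. It therefore suffices to find an expansion valid for $\mathcal J\subseteq S\subseteq\mathcal A$ and to multiply it by this indicator. If $q=0$, the game is constant on that range.

For $j\in\mathcal A$, write $w_j=\sum_ic_{ji}w_{j_i}$. By the choice of pivots, all coefficients of $w_j$ in their unnormalized Gram–Schmidt basis have modulus at most one. Thus $|c_{ji}|\le1+\sum_{l>i}|c_{jl}|$, and so $|c_{ji}|\le2^q$.

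**Step 3: covering by profiles.** Put $c(S)=\sum_{j\in S}c_j\in\mathbb Q^q$ and $B=2^qd+1$. Let $\mathcal C$ be the cone generated by the $c_j$ with $j\in\mathcal A$. It contains the unit vectors. Since $\mathcal J\subseteq S$, it also contains $c(S)-\mathbf 1$. Set
$$\mathcal G=\mathcal C\cap\tfrac18\mathbb Z^q\cap[-B,B]^q.$$

If $g\in\frac18\mathbb Z^q$ and $W(c(S)-g)\ne0$, then $c(S)-\mathbf 1\le g\le c(S)$ coordinatewise. Hence $g\in\mathcal G$. By (4),
$$v(S)=\sum_{g\in\mathcal G}(Wf_g)\big(c(S)-g\big),\qquad f_g(u)=T\Big(y,\sum_i(g_i+u_i)w_{j_i}\Big), \tag{8}$$
where $Wf_g$ is extended by zero outside the support of $W$.

By Carathéodory's theorem, $\sum_ig_iw_{j_i}$ is a nonnegative rational combination of $q$ features. Enumerating bases finds this combination and also decides membership in $\mathcal G$. Thus $f_g(u)=f(u,\frac34\mathbf 1)$ for an explicit $2q$-feature profile $f$ of size $\mathrm{poly}(N)$, and
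$$(Wf_g)(u)=(Wf)(u,\tfrac34\mathbf 1)\big/W(\tfrac34\mathbf 1).$$

**Step 4: expanding the profiles.** Periodize $Wf$ with period $4B$. This does not change it on $[-2B,2B]^{2q}$, which contains all the arguments needed in (8). The Fourier coefficients of the periodization are
$$(4B)^{-2q}\,\widehat{Wf}\big(\xi/(4B)\big),\qquad\xi\in\mathbb Z^{2q}.$$
At most $(4B)^{2q}R_{2q}(\mathrm{poly}(N)+b)$ of them have modulus at least $2^{-b}$. After rescaling, Lemma 9 applies.

Write a recovered frequency as $\xi=(\xi',\xi'')$. Its character, evaluated at $(c(S)-g,\frac34\mathbf 1)$, is a constant multiple of
$$\prod_{j\in S}\chi\big(\xi'\cdot c_j/(4B)\big).$$
This is a product game whose factors have modulus one; for $j\notin\mathcal A$ we use the factor $1$. Substituting into (8) and rounding the factors and coefficients to Gaussian rationals gives the expansion. ∎

### Proof of Proposition 6

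The order is at most two. By the theorem of Schoenberg (1938), a continuous radial kernel that is positive definite in every dimension and has $\kappa(0)=1$ satisfies
$$\kappa(t)=\int_{[0,\infty)}e^{-st}\,d\mu(s)$$
for a probability measure $\mu$. So $\kappa$ is holomorphic and bounded by one on $\operatorname{Re}t>0$.

When all $\operatorname{Re}u_i>0$, each entry of $\sum_iu_i\lambda_iw_i$ either vanishes identically or has positive real part. Every profile $f$ is therefore holomorphic and bounded by one on this domain.

Cauchy's estimates and the Leibniz rule give $|\partial_i^l(Wf)|\le C^{l+1}l!^2$, with $C$ depending only on $q$. As in (5), it follows that $|\widehat{Wf}(\xi)|\le Ce^{-c\sqrt{|\xi|}}$. Hence $R_q(m)=O(m^{2q})$, and Theorem 1 applies. ∎

### Proof of Proposition 7

Average predictions over the query points if there are several, and set the statistic to zero if a required sample is empty. Let $\Phi$ be the Gaussian feature map. The ridge solution is
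$$\big(\mathbb E[\Phi\otimes\Phi]+\lambda I\big)^{-1}\mathbb E[y\Phi].$$
This solution and the mean embeddings are bounded and Lipschitz in total variation, which gives (K1) and (K2). Condition (K3) holds because $\mathbf K+n\lambda I$ is well conditioned, and because the logistic function and the square root are Hölder continuous and efficiently computable.

**Infinite order.** Give all training points the response or coefficient $1$. Put mass $t$ at the query point and mass $1-t$ at a second point. As the second point recedes, the ridge prediction tends to $t/(t+\lambda)$ and the logistic output tends to $1/(1+e^{-t})$. Neither function is a pointwise limit of polynomials of bounded degree.

For MMD, compare $\delta_0$ with $(1-t)\delta_1+t\delta_2$ on the real line. The vectors $\Phi(0),\Phi(1),\Phi(2)$ are linearly independent. So $\mathrm{MMD}^2$ is a nonconstant quadratic in $t$ with no real zero, and its square root is not a polynomial. Proposition 3 now applies to all three statistics.

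**Hardness of (3).** Take a graph with $d$ vertices and $m$ edges. Place one training point per edge at the query point, and let feature $j$ isolate the points of the edges incident to vertex $j$. Add permanently isolated training points to reach a total of $n$. All responses equal $1$.

Let $X(S)$ count the edges not covered by $S$. Then $v(S)=X(S)/(X(S)+n\lambda)$. Let $N_x$ count the sets $S$ with $X(S)=x$. Proposition 2(i) computes
$$\sum_Sv(S)=2^d-n\lambda\sum_{x=0}^m\frac{N_x}{x+n\lambda}.$$
The choices $n=m+1,\dots,2m+1$ give a nonsingular Cauchy system of polynomial bit length. Solving it and rounding gives $N_0$, the number of vertex covers. Computing this number is $\#\mathrm P$-hard (Valiant, 1979).

In every oracle call, the full Gram matrix is block diagonal with all-ones blocks, up to an error that can be made exponentially small. The responses therefore equal $\mathbf K\boldsymbol\alpha$ up to such an error, where $\alpha_a$ is the reciprocal of the size of the block of $a$. So the reduction also applies to the RKHS-SHAP form of (3). ∎

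## C FAQ

### How Does This Differ from Earlier Complexity Results?

Van den Broeck et al. (2022), Arenas et al. (2023) and Marzouk et al. (2025) establish tractability or hardness for particular model classes and distributions. Van den Broeck et al. also show that, for independent features, SHAP is equivalent to computing expectations. Barceló et al. (2025) study which other indices share this equivalence. These equivalences relate two computational problems, whereas Theorem 1 identifies the structure that a tractable statistic must have.

The closest analogue we know is the work of Curticapean, Dell and Marx (2017), where an expansion in a canonical basis determines the complexity of subgraph counting. Encoding NP-hard problems in sparse polynomials on the unit circle goes back to Plaisted (1984). In Proposition 4, the frequencies cannot be designed, because they belong to the given statistic.

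### Do All Tractable Games Have Short Product Expansions?

No. Pair up the features, and let $v(S)=1$ if $S$ splits no pair and $v(S)=0$ otherwise. All Shapley values vanish, by symmetry and efficiency. Indexing rows by the first members of the pairs and columns by the second members gives the identity matrix of order $2^{d/2}$. So this game needs $2^{d/2}$ product terms at high precision. Theorem 1 relies on the fact that the features of a kernel statistic can be copied and rescaled.

### Is Robustness Needed?

It is needed for the equivalence with (d). The statistic $\exp\big(-n^{-2}\sum_{a,a'}\rho(a,a')\big)$ satisfies (K1) and (K3) and has infinite order, yet its value function is a single product game. One distant outlier sends it to zero, so it violates (K2).
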